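\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pv}{\operatorname{p.v.}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The microscopic universality classes of chiral random matrices\\
with tempered potentials, for every Dyson index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the microscopic limits at the origin of chiral random matrix
ensembles for every Dyson index $\beta>0$. The potential is assumed to be
H\"older continuous and tempered, meaning that its equilibrium problem obeys
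scale-invariant bounds near the origin. A limit with infinitely many
eigenvalues exists if and only if the integrated spectral density is regularly
varying. Up to scale, the limit then depends on the potential only through the
exponent $p>0$, and every $p$ occurs. This proves universality whenever the
density behaves like a real power $\lambda^{p-1}$. For locally Lipschitz
potentials, a finite positive Banks--Casher limit is by itself enough for
Bessel statistics.
\end{abstract}

\section{Introduction}

In a gauge theory with massless quarks, the non-zero eigenvalues of the Dirac
operator come in pairs $\pm\lambda_k$. The Banks--Casher relation \cite{BC}
identifies the chiral condensate with their density at the origin,
$\Sigma=\pi\rho(0)$. Shuryak and Verbaarschot \cite{SV,V} proposed that, on the
scale of the level spacing, the lowest eigenvalues are distributed as in the
chiral random matrix ensemble with joint density proportional to
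\begin{equation}\label{model}
\prod_{i<j}|\lambda_i^2-\lambda_j^2|^\beta\,
\prod_{i=1}^N\lambda_i^{2\alpha+1}e^{-\beta NV(\lambda_i)},
\qquad 0<\lambda_1<\dots<\lambda_N .
\end{equation}
The Dyson index $\beta=1,2,4$ is fixed by the colour representation of the
quarks. For $N_f$ flavours and topological charge $\nu$ one has
$\alpha=N_f+\beta(|\nu|+1)/2-1$. Nothing fixes $V$, so the proposal has content
only if the microscopic limit is insensitive to it.

Akemann, Damgaard, Magnea and Nishigaki \cite{ADMN} asked under what conditions
this is so. For $\beta=2$, polynomial $V$ and $\rho(0)\ne0$, they obtained the
Bessel kernel from a continuum limit of the recursion for the orthogonal
polynomials. Two questions remain after their work. Which property of $V$
decides whether a microscopic limit exists? And what are the possible limits
when $\rho(0)$ is zero, as at a chiral phase transition, or infinite?

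Bessel universality has since been established for real analytic potentials at
$\beta=2$ \cite{KV}, for Laguerre-type weights at $\beta=1,4$ \cite{DGKV}, and
for a class of convex polynomial potentials at general $\beta\ge1$ \cite{RW}.
Densities $\rho\sim\lambda^{2m}$ were studied in \cite{ADMN2}, and the case
$m=1$, $\beta=2$ was treated rigorously in \cite{BI,CK,CKV}. Janik \cite{Ja} and
Akemann and Vernizzi \cite{AV} constructed critical models in which $\rho$
vanishes with a non-integer exponent, without proving that their microscopic
limits are universal. For the particular potentials $|\lambda|^p$, $p<1$, the
density diverges, and the $\beta=2$ limit is described in \cite{CKM}. Necessary
and sufficient conditions are known for $\beta=2$ and a weight that does not
depend on $N$, through the work of Eichinger, Luki\'c and Woracek \cite{ELW}.
Their criterion, regular variation of the orthogonality measure, is the model
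for ours. For general $\beta$, loop equations have recently been shown to
characterize the regular bulk and soft edge limits \cite{BH,HP}.

We answer both questions for all $\beta>0$ and $\alpha>-1$, within a large class
of potentials. Let $M(\lambda)$ be the limiting fraction of the $\lambda_i$ that
lie in $[0,\lambda]$. We assume that $V$ is confining, locally H\"older
continuous and \emph{tempered}. The last condition, (R1)--(R3) in section 3,
consists of bounds and does not require any limit to exist. It holds, for
example, if $\rho$ lies between two positive multiples of a power of $\lambda$
near the origin. Our main result, Theorem \ref{class}, says that a microscopic
limit with infinitely many eigenvalues exists if and only if
\begin{equation}\label{rv}
\lim_{\lambda\downarrow0}\frac{M(t\lambda)}{M(\lambda)}=t^p\qquad(t>0)
\end{equation}
for some $p\in(0,\infty)$. Up to scale, the limit then depends only on
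$(\beta,\alpha,p)$. The universality classes thus form a half-line, on which
$p=1$ is the Bessel class, $p=2m+1$ are the multicritical classes, and the
models of \cite{Ja,AV,CKM} lie at non-integer points. No analyticity, convexity
or condition on the number of cuts is needed. Theorem \ref{BCthm} adds that for
a locally Lipschitz potential the existence of a finite positive condensate
implies the Bessel law, with no further hypothesis.

The proof does not use orthogonal polynomials. We first show that the
eigenvalues are rigid down to the microscopic scale. For this we localize at the
origin two known ideas: Ameur's use of random Lagrange polynomials \cite{Am,AR},
and the discrepancy estimates of Blatt and Totik for polynomials with simple
zeros \cite{Bl,To}. Next we freeze all but the lowest $K$ eigenvalues, as in
\cite{BEY}, and show that the frozen ones are forgotten as $K\to\infty$. We do
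this by combining the monotonicity of the log-gas \cite{Pr,KR} with a change of
variables of the kind used in \cite{Jo,Sh,BFG}. The change of variables adds a
small constant to the density of the $\lambda_i$. A constant density exerts no
force, so this is an approximate symmetry for every $p$.

Section 2 carries out these two steps for a general sequence of weights. Section
3 applies them to a fixed potential and proves the classification. Section 4
discusses what the results say about the Dirac spectrum and what they leave
open.

\section{Chiral ensembles}

Throughout, $\beta>0$ and $\alpha>-1$ are fixed. The potential $V:\R\to\R$ is
even and locally H\"older continuous, and $V(\lambda)/\log|\lambda|\to\infty$ as
$|\lambda|\to\infty$. Let $\mu$ be the probability measure on $[0,\infty)$
minimizing
\[
\int V\,d\mu-\frac12\iint\log|s^2-t^2|\,d\mu(s)\,d\mu(t),
\]
and put $M(\lambda)=\mu([0,\lambda])$. The symmetrization $\tilde\mu$ of $\mu$
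is the equilibrium measure on $\R$ in the field $V/2$, and $\rho$ denotes its
density when it has one. By \cite[Chapter I]{ST}, $\mu$ has compact support, the
function $U(z)=\int\log|z^2-t^2|\,d\mu(t)$ is continuous on $\C$, and for some
constant $c_V$
\begin{equation}\label{EL}
q_V:=V-U-c_V\ge0\ \text{ on }\R,\qquad q_V=0\ \text{ on }\supp\tilde\mu .
\end{equation}

Given a scale $\varepsilon>0$, set $x_i=(\lambda_i/\varepsilon)^2$. Let $\sigma$
be the image of $N\mu$ in this variable and let
$q(x)=Nq_V(\varepsilon\sqrt x)$. Then (\ref{model}) becomes, up to
normalization,
\begin{equation}\label{gas}
\prod_{i<j}|x_i-x_j|^\beta\prod_{i=1}^Ne^{-\beta u(x_i)}\,\omega(dx_i),
\qquad u(z)=\int\log|z-t|\,d\sigma(t),\qquad
\omega(dx)=x^\alpha e^{-\beta q(x)}dx .
\end{equation}

In the rest of this section we forget $V$. A \emph{background} of size $N$
consists of a compactly supported measure $\sigma$ on $[0,\infty)$ of mass $N$
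and a continuous function $q\ge0$ on $[0,\infty)$, such that (\ref{gas}) can be
normalized. Write
\[
S(x)=\sigma([0,x]),\qquad \cN(x)=\#\{i:x_i\le x\},\qquad \br z=2+|z| .
\]
We call the background \emph{moderate}, with constants $A\ge1$ and
$0<\theta\le1$, if
\begin{itemize}
\item[(T1)] $\sigma([x-r,x+r])\le A\br x^Ar^\theta$ for $x\in\R$ and $0<r\le1$;
\item[(T2)] $q(y)\le A\br x^A|x-y|^\theta$ for $x\in\supp\sigma$, $y\ge0$ and
$|x-y|\le1$;
\item[(T3)] $A\,S(x)\ge\min(N,x^\theta)$ for $x\ge1$.
\end{itemize}

\subsection{Asymptotics of the counting function}

\begin{theorem}\label{rigid}
For a moderate background there is a random variable $Y\ge0$ with $\E Y\le C$
such that, almost surely, for all $x\ge0$,
\begin{equation}\label{rig}
|\cN(x)-S(x)|\le C\log\br x\,\bigl(\log\br x+\log(2+Y)\bigr).
\end{equation}
The constant $C$ depends only on $\beta,\alpha,A,\theta$, and not on $N$.
\end{theorem}

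The idea is that moving a single eigenvalue can rarely increase the weight
(\ref{gas}) by more than a polynomial factor. The maximum principle turns this
into a two-sided bound on the characteristic polynomial.

\begin{proof}
All constants $c,C>0$ depend only on $\beta,\alpha,A,\theta$. Since
$|\cN-S|\le N$, we may assume that $N$ exceeds any given constant. By (T1), $u$
is continuous.

\medskip\noindent\emph{Step 1: weighted polynomials in small discs.}
Let $r(z)=c\br z^{-A/\theta}$. In the disc of radius $r=r(z_0)$ about
$z_0\in\C$, the function $u$ differs from a harmonic function by
\[
\int_{|t-z_0|\le2r}\log\frac{|z-t|}{r}\,d\sigma(t).
\]
By (T1) this has modulus at most $C\br{z_0}^Ar^\theta$. Fix $c$ so small that
this bound, and the right sides of (T1) and (T2) at distance $r(x)$, are at most
$1$. For a polynomial $P$, the function $g=|P|e^{-u}$ is then within a factor
$e$ of the modulus of an analytic function on the disc. Schwarz's lemma gives,
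for any $\Lambda\ge1$,
\begin{equation}\label{bern}
g\le\Lambda g(z_0)\ \text{ on }\{|z-z_0|<r(z_0)\}
\quad\Longrightarrow\quad
g\ge c\,g(z_0)\ \text{ on }\{|z-z_0|\le c\,r(z_0)/\Lambda\}.
\end{equation}

\medskip\noindent\emph{Step 2: from integrals to pointwise bounds.}
Put $B=A+|\alpha|+2$. We claim that there is a constant $B'$ such that, whenever
$\deg P\le N$,
\begin{equation}\label{nik}
g(z)\le C\br z^{B'}\Bigl(\int g(y)^\beta\br y^{-B}\,\omega(dy)\Bigr)^{1/\beta},
\qquad z\in\C .
\end{equation}
Let $u_1$ be the logarithmic potential of the probability measure
$\sigma|_{[0,1]}/S(1)$. By (T1) and (T3), $u_1(z)=\log\br z+O(1)$. The function
$ge^{-B'u_1}$ is continuous, tends to zero at infinity, and has a subharmonic
logarithm off $\supp\sigma$. It therefore attains its maximum at some
$x_0\in\supp\sigma$.

At $x_0$, (\ref{bern}) applies with a constant $\Lambda$, so $g\ge c\,g(x_0)$ on
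$[x_0,x_0+c\,r(x_0)]$. On this interval $q\le1$. Its $\omega$-measure is thus at
least $c\br{x_0}^{-B_0}$, with an exponent $B_0$ that does not depend on $B'$.
The integral in (\ref{nik}) is at least $c\,g(x_0)^\beta\br{x_0}^{-B-B_0}$, and
the claim follows with $B'=(B+B_0)/\beta$.

\medskip\noindent\emph{Step 3: the deterministic estimate.}
Define
\[
f(z)=e^{-u(z)}\prod_i|z-x_i|,\qquad f_j(z)=e^{-u(z)}\prod_{i\ne j}|z-x_i|,
\]
\begin{equation}\label{Y}
Y=\sum_j\br{x_j}^{-B}\int\Bigl(\frac{f_j(y)}{f_j(x_j)}\Bigr)^\beta
\br y^{-B}\,\omega(dy),\qquad L(z)=\log\br z+\log(2+Y).
\end{equation}
Applying (\ref{nik}) to $f_j$ gives
\begin{equation}\label{lag}
f_j(z)\le e^{CL(x_j)}\br z^{B'}f_j(x_j),\qquad z\in\C .
\end{equation}
Let $m_0=\sup_z\{\log f(z)-(B'+1)\log\br z\}$, which is finite, and let
$h=\log f-m_0$. By definition $h(z)\le CL(z)$.

For a lower bound, note that $f(z)\le\br z\br{x_j}f_j(z)$. So (\ref{lag})
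implies $\log f_j(x_j)\ge m_0-CL(x_j)$ for every $j$. By (\ref{lag}) and
(\ref{bern}), $f_j\ge c\,f_j(x_j)$ on a closed disc $D_j$ of radius
$e^{-CL(x_j)}$ about $x_j$. Hence
\[
h(z)\ge-CL(z)+\log|z-x_j|\ \text{ on }D_j,\qquad
h(z)\ge-C_1L(z)\ \text{ on }\partial D_j .
\]
By (T3), and since $N$ is large, there is a measure $\tau\le\sigma$ of mass
$C_1$ supported in $[0,C]$. By (T1) its potential satisfies
$u_\tau(z)=C_1\log\br z+O(1)$. The function
\[
-h-u_\tau=(u-u_\tau)-\sum_i\log|z-x_i|+m_0
\]
is subharmonic away from the $x_i$ and tends to $-\infty$ at infinity. It is at
most $C_1\log(2+Y)+C$ on every $\partial D_j$, and therefore everywhere outside
the discs. Combining the bounds,
\begin{equation}\label{h}
|h(z)|\le CL(z)+\log_+\frac1{|\Im z|},\qquad z\in\C\setminus\R .
\end{equation}

Now fix $x\ge0$ and put $\delta=r(x)$. Let $\chi$ be smooth and non-increasing,
equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set
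\[
\varphi(z)=\chi\Bigl(\frac{\Re z-x}{\sqrt{\delta^2+(\Im z)^2}}\Bigr)\,
\chi\Bigl(\frac{|z|^2}{\br x^2}-1\Bigr).
\]
On $[0,\infty)$ this lies between the indicators of $[0,x]$ and $[0,x+\delta]$.
It vanishes for $|z|\ge2\br x$, and $|\Delta\varphi|\le C(|z-x|+\delta)^{-2}$.
Since $\Delta h=2\pi(d\cN-d\sigma)$, (\ref{h}) yields
\[
\Bigl|\int\varphi\,d(\cN-S)\Bigr|\le\frac1{2\pi}\int_\C|h|\,|\Delta\varphi|
\le C\Bigl(L(x)+\log\frac1\delta\Bigr)\log\frac{\br x}{\delta}
\le CL(x)\log\br x .
\]
The same holds with $x-\delta$ in place of $x$ in the first factor of $\varphi$.
As $\sigma([x-\delta,x+\delta])\le1$, we obtain (\ref{rig}).

\medskip\noindent\emph{Step 4: the mean of $Y$.}
Regard the particles as unordered. Given the others, $x_j$ has law
$f_j^\beta\,\omega/Z_j$, where $Z_j$ is a normalizing constant. The conditional
mean of the $j$-th term of (\ref{Y}) is therefore
\[
\int\br x^{-B}\omega(dx)\cdot\frac1{Z_j}\int f_j(y)^\beta\br y^{-B}\omega(dy).
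\]
The first factor is at most $C$ because $q\ge0$. The second is the conditional
mean of $\br{x_j}^{-B}$. Thus
\[
\E Y\le C\,\E\sum_j\br{x_j}^{-B}<\infty .
\]
By (T1), $S(x)\le C\br x^{A+1}$. Together with (\ref{rig}) this gives
\[
\sum_j\br{x_j}^{-B}=B\int_0^\infty\cN(x)\br x^{-B-1}dx\le C\log(2+Y).
\]
Jensen's inequality now shows that $\E Y\le C\log(2+\E Y)$, so $\E Y\le C$.
\end{proof}

\subsection{Universal correlations}

Call $S:[0,\infty)\to[0,\infty)$ a \emph{regular profile} if $S(0)=0$, the
function $\xi\mapsto\log S(e^\xi)$ is smooth on $\R$, its first derivative lies
between two positive constants, and its derivatives of order two to four are
bounded. Positive powers of $x$, and finite sums of them with positive
coefficients, are regular profiles.

\begin{theorem}\label{local}
Let $(\sigma_N,q_N)$ be backgrounds of size $N$, moderate with constants
independent of $N$. Suppose that $S_N(x)=\sigma_N([0,x])$ converges for every
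$x$ to a regular profile $S(x)$. Then for each $k$ the lowest eigenvalues
$(x_1,\dots,x_k)$ of (\ref{gas}) converge in distribution. The limit depends
only on $\beta$, $\alpha$ and $S$.
\end{theorem}

We begin with a gas of $K$ particles in the limiting background. Fix
$\gamma\in(0,\frac14]$ with $S(t)\ge c\,t^\gamma$ for $t\ge1$. For $\Gamma\ge1$
put
\[
d_k=\Gamma\log^2(k+2),\qquad
I_k=[t_k^-,t_k^+]=\{t\ge0:\ |S(t)-k|\le d_k\}.
\]
Both endpoints are non-decreasing in $k$. In the rest of this section constants
may also depend on $S$ and $\Gamma$, but not on $K$. If $w_1\le w_2\le\cdots$
and $w_k\in I_k$ for all $k$, then
\begin{equation}\label{count}
|\#\{k:w_k\le t\}-S(t)|\le C\log^2\br t,\qquad t\ge0 .
\end{equation}

Let $y=(y_j)_{j>K}$ be a non-decreasing positive sequence whose counting
function satisfies $\cN_y(t)=S(t)+O(\sqrt t)$ as $t\to\infty$. Integration by
parts shows that
\[
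W_y(x)=\lim_{T\to\infty}\int_{[0,T]}\log|1-x/t|\;d(\cN_y-S)(t),
\qquad 0\le x<y_{K+1},
\]
exists. Call $y$ an \emph{allowed exterior} if $y_j\in I_j$ for all $j>K$. For
such $y$, let $Q_y$ be the probability measure on $(0,\infty)^K$ with density
proportional to
\begin{equation}\label{Q}
\prod_{i<j\le K}(x_j-x_i)_+^\beta\,
\prod_{k\le K}\mathbf 1\{x_k\in I_k,\ x_k<y_{K+1}\}\,x_k^\alpha e^{\beta W_y(x_k)} .
\end{equation}
This is well defined for large $K$, since then $t_K^-<t_{K+1}^-$.

\begin{lemma}\label{forget}
Fix $\Gamma$ and $k$. Let $G(x_1,\dots,x_k)$ be bounded, Lipschitz and
non-decreasing in each variable. Then
\[
\sup_{y,y'}\Bigl|\int G\,dQ_y-\int G\,dQ_{y'}\Bigr|\to0\qquad(K\to\infty),
\]
where the supremum is over allowed exteriors.
\end{lemma}

\begin{proof}
We construct a map that moves $y'$ below $y$, and show that it carries $Q_{y'}$
almost exactly to a measure of the same form.

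\medskip\noindent\emph{Step 1: the map.}
Let $\ell$ be smooth and non-decreasing, with $\ell=0$ on $[0,1]$ and
$\ell(t)=\sqrt t$ for $t\ge2$. The measure $d\sqrt t$ is a constant density in
the Dirac variable, and $\pv\int_0^\infty d\sqrt t/(v-t)=0$ for $v>0$. For
$v\ge3$ we subtract this identity, and for $v\le3$ we use the smoothness of
$\ell$. This gives
\begin{equation}\label{zero}
\Bigl|\pv\int_0^\infty\frac{d\ell(t)}{v-t}\Bigr|\le\frac C{\br v},\qquad v>0 .
\end{equation}
Put $b=t_K^+$, so that $\log b$ is comparable to $\log K$, and define
\[
s=\sup_{j>K}\frac{2d_j}{\sqrt{t_j^-}},\qquad \tilde S=S+s\ell,\qquad
\Phi=S^{-1}\circ\tilde S,\qquad \Psi=\Phi^{-1}.
\]
Since $t_j^-\ge c\,b\,(j/K)^c$ for $j>K$, we have $s\le Cb^{-1/2}\log^2b$.
Clearly $\Psi(t)\le t\le\Phi(t)$. The choice of $s$ ensures that
$\Phi(t_j^-)\ge t_j^+$ for $j>K$. Hence for any allowed $y,y'$
\begin{equation}\label{order}
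\Psi(y'_j)\le y_j\qquad(j>K).
\end{equation}
By (\ref{count}), the sequence $\Psi y'$ has counting function
$S(t)+O(\sqrt t)$. Let $R$ be the measure (\ref{Q}) with $y$ replaced by
$\Psi y'$ and each $I_k$ by $\Psi(I_k)$. The background in $R$ is still $S$.

\medskip\noindent\emph{Step 2: monotonicity.}
We use the Holley--Preston inequality \cite{Pr,KR}. It states that if two
probability densities on $(0,\infty)^K$ satisfy
\[
p_2(x\vee x')\,p_1(x\wedge x')\ge p_2(x)\,p_1(x')\quad\text{for all }x,x',
\]
then $\int Gp_2\ge\int Gp_1$ for bounded non-decreasing $G$. Here $\vee$ and
$\wedge$ are the coordinatewise maximum and minimum.

Let $p_2$ be the density of $Q_y$ and $p_1$ that of $R$. The hypothesis can be
checked factor by factor. For $(x_j-x_i)_+^\beta$ it follows from log-concavity
in $x_j-x_i$. For the indicators it holds because both endpoints of each
interval are at least as large for $Q_y$ as for $R$. For the one-body weights it
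holds because $W_y-W_{\Psi y'}$ is non-decreasing: by (\ref{order}),
\[
(W_y-W_{\Psi y'})'(x)=\int_{\Psi(y'_{K+1})}^\infty
\frac{\cN_{\Psi y'}(t)-\cN_y(t)}{(t-x)^2}\,dt\ge0,\qquad x<\Psi(y'_{K+1}).
\]
We conclude that
\begin{equation}\label{holley}
\int G\,dQ_y\ge\int G\,dR .
\end{equation}

\medskip\noindent\emph{Step 3: the cost of the map.}
Let $\Psi_*Q_{y'}$ be the image of $Q_{y'}$ under $\Psi$, acting on each
coordinate. It has the same convex support as $R$. Let $D(v_1,\dots,v_K)$ be the
logarithm of its density with respect to $R$. Extend the configuration by
$v_j=\Psi(y_j')$ for $j>K$, and let $\cN_v$ count all the $v_j$. Since
$\Phi(v_j)\in I_j$ for all $j$ and $\Phi$ grows at most polynomially,
(\ref{count}) gives
\begin{equation}\label{countv}
|\cN_v(t)-\tilde S(t)|\le C\log^2\br t .
\end{equation}
Introduce the smooth kernel
\[
\kappa(v,t)=\partial_v\log\frac{\Phi(v)-\Phi(t)}{v-t}
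=\frac{\Phi'(v)}{\Phi(v)-\Phi(t)}-\frac1{v-t}.
\]
We differentiate the logarithms of the two densities, and substitute
$t\mapsto\Phi(t)$ in the integral defining $W_{y'}$, which turns $dS$ into
$d\tilde S$. The Jacobian contributes $\Phi''/\Phi'=2\kappa(v,v)$, and the
factor $x^\alpha$ contributes $\alpha\kappa(v,0)$. At $v=v_i$ the result is
\begin{equation}\label{grad}
\partial_iD=\alpha\kappa(v,0)+(2-\beta)\kappa(v,v)
+\beta\int\kappa(v,t)\,d(\cN_v-\tilde S)(t)
-\beta s\,\pv\int\frac{d\ell(t)}{v-t}.
\end{equation}

Put $T=b^{1+\gamma}$ and $e_K=b^{-\gamma/2}$. For $1\le t\le T$, the ratio
$s\ell/S$ and its first three derivatives in $\log t$ are at most
$Cs\,t^{1/2-\gamma}\le Ce_K$. We have $\log S(\Phi)=\log S+\log(1+s\ell/S)$, and
$\Phi(t)=t$ on $[0,1]$. Regularity of the profile therefore implies
\begin{equation}\label{phi}
\Bigl|\frac{d^n}{dt^n}\bigl(\Phi(t)-t\bigr)\Bigr|\le Ce_K\br t^{1-n},
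\qquad 0\le t\le T,\quad n=0,1,2,3 .
\end{equation}
It follows that, for $v\le b$ and $t\le T$,
\[
|\kappa(v,t)|\le\frac{Ce_K}{\br v},\qquad
|\partial_t\kappa(v,t)|\le\frac{Ce_K}{\br v\br t}.
\]
Indeed, if $\br v$ and $\br t$ are within a factor $2$ of each other, write the
divided difference of $\Phi$ as an average of $\Phi'$ and differentiate.
Otherwise $|v-t|\ge\frac12\max(\br v,\br t)$, and the quotient can be
differentiated directly.

Integrating by parts and using (\ref{countv}), the range $t\le T$ contributes at
most $Ce_K\log^3b/\br v$ to the first integral in (\ref{grad}). For $t\ge T$,
each of the two terms of $\kappa$ is monotone in $t$ and at most $C/t$ in
modulus. This range contributes at most $C\log^2T/T$, which obeys the same
bound. With (\ref{zero}) and $s\le Ce_K$ we obtain
\[
|\partial_iD|\le\frac{Ce_K\log^3b}{\br{v_i}} .
\]
No point lies in more than $2d_K+1$ of the intervals $\Psi(I_1),\dots,\Psi(I_K)$.
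Integrating along a segment in the support, we find
\[
\sup D-\inf D\le Ce_K\log^3b\,\sum_{i\le K}\int_{\Psi(I_i)}\frac{dv}{\br v}
\le Cb^{-\gamma/2}\log^6b .
\]
So the total variation distance between $R$ and $\Psi_*Q_{y'}$ tends to zero,
uniformly in $y'$. By (\ref{phi}), $\Psi$ tends to the identity uniformly on
$I_1\cup\dots\cup I_k$. Now (\ref{holley}) gives
$\int G\,dQ_y\ge\int G\,dQ_{y'}-o(1)$, and exchanging $y$ and $y'$ proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
The convergence $S_N\to S$ is locally uniform, by monotonicity. Since $S$ is
strictly increasing, the distance from $x$ to $\supp\sigma_N$ tends to zero
locally uniformly in $x\ge0$. By (T2), so does $q_N(x)$.

Fix $\delta>0$. By Theorem \ref{rigid} there is $\Gamma_0$ such that, for every
$N$, the event
\begin{equation}\label{good}
|\cN(t)-S_N(t)|\le\Gamma_0\log^2\br t\quad\text{for all }t\ge0
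\end{equation}
has probability at least $1-\delta$. On this event each fixed $x_k$ is bounded
for large $N$, and so $|S(x_k)-k|\le\Gamma_0\log^2\br{x_k}+1$. As
$S(t)\ge c\,t^\gamma$, this forces $\log\br{x_k}\le C\log(k+2)$. We can therefore
choose $\Gamma$, depending only on $\Gamma_0$ and $S$, such that (\ref{good})
implies $x_k\in I_k$ for each fixed $k$ and all large $N$. In particular each
$x_k$ is tight.

Let $G$ be as in Lemma \ref{forget}, with $|G|\le1$. Choose $K$ so that the
supremum in the lemma is at most $\delta$. Next take a large $T>2t_{K+1}^+$, and
then $K'$ with $t_{K'}^->T$. Define two events:
\begin{itemize}
\item $\mathcal B$: $x_k\in I_k$ for $k\le K$;
\item $\mathcal E$: $x_j\in I_j$ for $K<j\le K'$, and the inequality in
(\ref{good}) holds for $t\ge x_{K+1}$.
\end{itemize}
The event $\mathcal E$ depends only on $(x_j)_{j>K}$. For large $N$ the
probability of $\mathcal B\cap\mathcal E$ is at least $1-\delta$.

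Condition on a value of $(x_j)_{j>K}$ in $\mathcal E$, and on $\mathcal B$.
Define an allowed exterior by $y_j=x_j$ for $j\le K'$ and $y_j=t_j^+$ for
$j>K'$. The conditional law of $(x_1,\dots,x_K)$ is (\ref{Q}), with $W_y$
replaced by
\[
W^{(N)}(x)=\sum_{j>K}\log(1-x/x_j)-\int\log|1-x/t|\,dS_N(t)-q_N(x).
\]
The two exteriors have the same points in $[0,T]$. By (T1) and $S_N\to S$, the
difference of the background integrals over $[0,T]$ tends to zero, uniformly for
$x\le t_K^+$. On $(T,\infty)$ we integrate by parts, using (\ref{good}) for
$W^{(N)}$ and (\ref{count}) for $W_y$. Uniformly on $\mathcal E$, this gives
\[
|W^{(N)}(x)-W_y(x)|\le Ct_K^+\,\frac{\log^2T}{T}+o(1),\qquad
x\le t_K^+,\quad x<x_{K+1}.
\]
For $T$ and then $N$ large, the conditional law is thus within $\delta$ of $Q_y$
in total variation.

It follows that, for large $N$, $\E G$ is within $5\delta$ of $\int G\,dQ_{y^+}$,
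where $y^+_j=t_j^+$. Hence $\E G$ converges. Given two sequences of backgrounds
with the same profile, we can use the same $\Gamma$ and $K$ for both, so the
limits agree. Bounded non-decreasing Lipschitz functions determine a law on
$\R^k$. Together with tightness, this proves the theorem.
\end{proof}

\section{Universality classes at the origin}

We return to a fixed potential. Call $V$ \emph{tempered} if there are
$C,\theta,\lambda_0>0$ such that, for all $0<\lambda\le\lambda_0$,
\begin{itemize}
\item[(R1)] $0<M(2\lambda)\le CM(\lambda)$;
\item[(R2)] $\mu(I)\le C(|I|/\lambda)^\theta M(\lambda)$ for all intervals
$I\subset[0,\lambda]$;
\item[(R3)] $q_V(t)\le C(\operatorname{dist}(t,\supp\mu)/\lambda)^\theta M(\lambda)$
for $0\le t\le\lambda$.
\end{itemize}
Condition (R3) is automatic, for small $\lambda_0$, if the support contains a
neighbourhood of the origin. Suppose that near the origin $\rho$ lies between
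two positive multiples of $\lambda^{p-1}$, $p>0$. Then all three conditions
hold, with $\theta=\min(1,p)$. If moreover $\rho(\lambda)\sim c\lambda^{p-1}$,
then (\ref{rv}) holds as well.

Every $p>0$ is realized. Take $d\mu=p\,t^{p-1}dt$ on $[0,1]$ and
$V(\lambda)=U(\lambda)+(|\lambda|-1)_+^2$. This potential is locally H\"older
continuous and satisfies (\ref{EL}), which characterizes the equilibrium
measure.

\subsection{The classification}

Define the microscopic scale $\varepsilon_N$ as the smallest solution of
$NM(\varepsilon_N)=1$. Point processes and measures on $[0,\infty)$ are given
the vague topology.

\begin{theorem}\label{class}
Let $\beta>0$ and $\alpha>-1$, and let $V$ be tempered. The following are
equivalent.
\begin{itemize}
\item[(i)] $M$ satisfies (\ref{rv}) for some $p\in(0,\infty)$.
\item[(ii)] For some $\eta_N>0$, the process $\sum_i\delta_{\lambda_i/\eta_N}$
converges in distribution to a locally finite point process with infinitely many
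points.
\item[(iii)] For some $\eta_N>0$, the microscopic spectral density
$\E\sum_i\delta_{\lambda_i/\eta_N}$ converges to a locally finite measure of
infinite mass.
\end{itemize}
When they hold, $\sum_i\delta_{\lambda_i/\varepsilon_N}$ converges to a point
process $\Xi_p$ that depends only on $\beta,\alpha,p$, and every limit in (ii)
is a dilation of $\Xi_p$. Moreover
\begin{equation}\label{mean}
\E\,\Xi_p([0,\zeta])=\zeta^p+O(\log^2\br\zeta),
\end{equation}
so different exponents give different processes, even up to dilation.
\end{theorem}

We first check that section 2 applies.

\begin{lemma}\label{mod}
If $V$ is tempered, the backgrounds (\ref{gas}) with $\varepsilon=\varepsilon_N$
are moderate for large $N$, with constants independent of $N$.
\end{lemma}

\begin{proof}
We start with global bounds. Let $\theta\le1$ be a H\"older exponent of $V$ on a
large interval. For real $a$ with $|a|\le1$, the function $U(z+a)-U(z)$ is
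continuous, subharmonic off $\supp\tilde\mu$, and zero at infinity. By
(\ref{EL}) it is at most $V(z+a)-V(z)\le C|a|^\theta$ on the support. The
maximum principle, applied for $\pm a$, gives
\[
|U(z+a)-U(z)|\le C|a|^\theta,\qquad z\in\C .
\]
In particular $q_V$ is $\theta$-H\"older near the support.

In the upper half-plane $U$ is harmonic, so at height $y$ it equals its
convolution with a smooth radial bump of radius $y/2$. The $x$-derivative of the
bump has zero integral along each horizontal line. Hence
$|\nabla\partial_xU(x+iy)|\le Cy^{\theta-2}$ for $y\le1$. Put
\[
H(x+iy)=\tfrac12\partial_yU(x+iy)=\int\frac{y\,d\tilde\mu(t)}{y^2+(x-t)^2}.
\]
Using $\partial_y^2U=-\partial_x^2U$, we obtain
\begin{equation}\label{H}
|\nabla H(x+iy)|\le Cy^{\theta-2},\qquad \mu([x-y,x+y])\le4yH(x+iy),
\qquad 0<y\le1 .
\end{equation}
Now decrease $\theta$ so that it is less than $1$ and serves in (R2) and (R3).
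Since $H(x+i)\le1$, (\ref{H}) gives $\mu(I)\le C|I|^\theta$ for all intervals.

It is enough to verify (T1)--(T3) in the variable $\zeta=\lambda/\varepsilon_N$,
since passing to $x=\zeta^2$ only halves $\theta$ and changes $A$.

If $\varepsilon_N\br\zeta\le\lambda_0$, apply (R2) and (R3) with
$\lambda=\varepsilon_N\br\zeta$. By (R1), $NM(\lambda)\le C\br\zeta^C$, and
(T1) and (T2) follow. If $\varepsilon_N\br\zeta>\lambda_0$, then (R1) gives
$N=1/M(\varepsilon_N)\le C\varepsilon_N^{-C}\le C\br\zeta^C$. In that case (T1)
and (T2) follow from the global bounds on $\mu$ and $q_V$.

Finally let $\zeta\ge1$. If $\varepsilon_N\zeta\le\lambda_0$, then (R2) with
$I=[0,\varepsilon_N]$ gives $NM(\varepsilon_N\zeta)\ge c\,\zeta^\theta$.
Otherwise $NM(\varepsilon_N\zeta)\ge NM(\lambda_0)$. This is (T3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Let $n_N(\lambda)$ be the number of eigenvalues in $[0,\lambda]$. By Lemma
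\ref{mod} and Theorem \ref{rigid}, all moments of $n_N(\varepsilon_N\zeta)$ are
bounded in $N$ for fixed $\zeta$, and
\begin{equation}\label{meanN}
\E\,|n_N(\varepsilon_N\zeta)-NM(\varepsilon_N\zeta)|\le C\log^2\br\zeta .
\end{equation}

Assume (i). Then $S_N(x)=M(\varepsilon_N\sqrt x)/M(\varepsilon_N)\to x^{p/2}$,
which is a regular profile. By Theorem \ref{local}, the variables
$\lambda_k/\varepsilon_N$ converge jointly to a limit depending only on
$\beta,\alpha,p$. The moment bounds upgrade this to convergence of the point
process and of its mean. Then (\ref{meanN}) gives (\ref{mean}), and shows that
the limit has infinitely many points almost surely. So (ii) and (iii) hold.

Assume (ii) or (iii). If $\eta_N/\varepsilon_N\to\infty$ along a subsequence,
then (\ref{meanN}) and (T3) show that $n_N(\eta_N)\to\infty$ in probability
along it. This contradicts local finiteness, so $\eta_N\le C\varepsilon_N$. The
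moment bounds now show that (ii) implies (iii). If $\eta_N/\varepsilon_N\to0$
along a subsequence, the limit measure has total mass at most
$\sup_N\E\,n_N(\varepsilon_N)<\infty$, which is also excluded. Thus $\eta_N$ is
comparable to $\varepsilon_N$, and in particular $\eta_N\to0$.

Let $S_*$ be the distribution function of the limit in (iii). By (\ref{meanN}),
at each of its continuity points
\begin{equation}\label{conv}
\limsup_{N\to\infty}|NM(\eta_N\zeta)-S_*(\zeta)|\le C\log^2\br\zeta ,
\end{equation}
with $C$ independent of $\zeta$. By (T3), $S_*(\zeta)\ge c\,\zeta^\theta$ for
large $\zeta$.

Fix $t>0$ and a large $\zeta$ such that $\zeta$ and $t\zeta$ are continuity
points. For small $\lambda$, let $N$ be the largest integer with
$\eta_N\zeta>\lambda$. Then $\eta_{N+1}\zeta\le\lambda<\eta_N\zeta$, and
$N\to\infty$ as $\lambda\to0$. Monotonicity of $M$ and (\ref{conv}) give, for
small $\lambda$,
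\[
NM(\lambda)=S_*(\zeta)+O(\log^2\br\zeta),\qquad
NM(t\lambda)=S_*(t\zeta)+O(\log^2\br{t\zeta}).
\]
So the upper and lower limits of $M(t\lambda)/M(\lambda)$ are positive and
finite, and their ratio is $1+O(\zeta^{-\theta}\log^2\zeta)$. They do not depend
on $\zeta$, and therefore coincide. The limit is monotone and multiplicative in
$t$, so it equals $t^p$, and $p>0$ by (R2). This proves (i).

Finally, pass to a subsequence along which $\eta_N/\varepsilon_N$ converges.
This identifies any limit in (ii) as a dilation of $\Xi_p$.
\end{proof}

\subsection{The Banks--Casher condition}

The condensate at valence quark mass $m$ is
\[
\Sigma(m)=\int\frac{m}{m^2+t^2}\,d\mu(t).
\]
For the Gaussian potential $\tilde\mu$ is a semicircle law, so Theorem
\ref{class} applies with $p=1$. Hence $\Xi_1$ is the hard edge limit of the
$\beta$-Laguerre ensemble \cite{RR}, written in the Dirac variable and
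normalized to unit asymptotic density. For $\beta=2$ it is the Bessel process of
\cite{ADMN}, with density
$\frac12\pi^2\zeta\,(J_\alpha^2-J_{\alpha+1}J_{\alpha-1})(\pi\zeta)$.

\begin{theorem}\label{BCthm}
Let $\beta>0$, $\alpha>-1$ and $0<\Sigma<\infty$, and let $V$ be locally
Lipschitz. If $\Sigma(m)\to\Sigma$ as $m\downarrow0$, then the points
$2N\Sigma\lambda_i/\pi$ converge in distribution to the Bessel process $\Xi_1$.
Conversely, if they converge to $\Xi_1$ and $\liminf_{m\downarrow0}\Sigma(m)>0$,
then $\Sigma(m)\to\Sigma$.
\end{theorem}

\begin{proof}
In both directions $\Sigma(m)\ge c>0$ on $(0,1]$. We show that this makes $V$
tempered. The derivation of (\ref{H}) did not use temperedness, and now applies
with $\theta=1$. Since $H(im)=\Sigma(m)$, it gives
\begin{equation}\label{slow}
\frac{\Sigma(m)}{\Sigma(m')}\le C\Bigl(1+\Bigl|\log\frac m{m'}\Bigr|\Bigr),
\qquad
\mu(I)\le C|I|\,\Sigma(\lambda)\Bigl(1+\log\frac\lambda{|I|}\Bigr)
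\end{equation}
for $m,m',\lambda\le1$ and $I\subset[0,\lambda]$. Directly from the definition
of $\Sigma(m)$,
\[
M(\lambda)\le2\lambda\Sigma(\lambda),\qquad
\Sigma(a\lambda)\le\frac{M(\lambda)}{a\lambda}+2a\Sigma(\lambda)\quad(a>0).
\]
For a small fixed $a$, (\ref{slow}) gives $\Sigma(a\lambda)\ge4a\Sigma(\lambda)$.
Thus $M(\lambda)$ is comparable to $\lambda\Sigma(\lambda)$. Conditions (R1) and
(R2), with $\theta=\frac12$, now follow from (\ref{slow}). Condition (R3) holds
because $q_V$ is locally Lipschitz and $M(\lambda)\ge c\lambda$.

By the theorem of Fatou and Loomis \cite{Lo}, the Poisson integral of a positive
measure has a finite limit along the normal at a point if and only if the
measure has a finite symmetric derivative there, and the two values agree. So
$\Sigma(m)\to\Sigma$ is equivalent to $M(\lambda)\sim2\Sigma\lambda/\pi$.

Put $\eta_N=\pi/(2N\Sigma)$. If $M(\lambda)\sim2\Sigma\lambda/\pi$, then
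(\ref{rv}) holds with $p=1$ and $\varepsilon_N\sim\eta_N$, and Theorem
\ref{class} gives the convergence. Conversely, suppose that the points
$\lambda_i/\eta_N$ converge to $\Xi_1$. Theorem \ref{class} gives (\ref{rv}), and
(\ref{mean}) forces $p=1$ and $\eta_N/\varepsilon_N\to1$. Then
$NM(\eta_N)\to1$, and by monotonicity $M(\lambda)\sim2\Sigma\lambda/\pi$.
\end{proof}

\section{Conclusion and speculation}

For tempered potentials, the microscopic limit of a chiral ensemble remembers
only a scale and an exponent, in every symmetry class. If the microscopic
spectral density converges to a locally finite measure of infinite mass, the
whole spectrum near the origin converges, and the limit is a dilation of one of
the processes $\Xi_p$. The Bessel law of \cite{ADMN} is the member $p=1$. For
Lipschitz potentials it follows from the Banks--Casher relation alone.

In \cite{ADMN} the passage from a gauge theory to the Gaussian model goes
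through an effective potential that cannot be computed. There is no reason for
such a potential to be polynomial, smooth or independent of the volume. Theorem
\ref{local} requires none of these properties. We have not shown, however, that
the Dirac spectrum of a gauge theory has the form (\ref{model}). At a continuous
chiral transition with $\Sigma(m)\sim m^{1/\delta}$, the matrix model predicts
$\Xi_p$ with $p=1+1/\delta$. Since $\Xi_p$ has only polylogarithmic number
fluctuations, the prediction can be tested. Critical fluctuations of the gauge
field may well violate it.

Three mathematical questions are not settled here. Densities that vanish to
infinite order are not tempered. The non-chiral ensembles of \cite{ADMN} are not
covered, because our comparison labels the eigenvalues from an edge. Finally, we
construct $\Xi_p$ as a limit and give no closed formula for it. We expect that
for every $\beta$ it is the spectrum of a random second-order differential
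operator, which would generalize both the Bessel equation of \cite{ADMN} and the
stochastic Bessel operator of \cite{RR}.

\end{document}
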